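# SHARP RANK AND APPROXIMATION BOUNDS FOR ARTIFICIAL NOISE-AIDED SECRECY AND ENERGY HARVESTING WITH AN UNCERTAIN LEGITIMATE CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-antenna transmitter uses Gaussian signaling and artificial noise to serve an information receiver (IR) while powering several energy receivers that may eavesdrop. Li, Ma and So proved that beamforming maximizes the worst-case secrecy rate when the IR has one antenna and a perfectly known channel. We determine what happens when that channel is only known to lie within distance $\epsilon<\|\bar h\|$ of an estimate $\bar h$. Let $\kappa=P\epsilon(\|\bar h\|-\epsilon)/\sigma^2$, where $P$ is the power budget and $\sigma^2$ is the IR's noise power. Some optimal information covariance has rank at most $\max\{1,\lceil\kappa\rceil\}$, and this bound is attained when there are enough transmit antennas. For each smaller rank, we find the exact worst-case penalty, expressed as a factor on the IR's noise power. A sequence of convex programs yields a beamformer whose rate loss is, up to any prescribed tolerance, at most $\log\varphi_1$. Here $\varphi_1$ is the rank-one penalty, which equals one when $\kappa\le1$. Guaranteeing any fixed smaller fraction of this loss is NP-hard. For an IR with $N_r$ antennas and an error radius of at most half the nominal channel's spectral norm, we show that $\kappa\le1$ is also the sharp condition for $N_r$ streams to suffice on all instances.

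***Index Terms*—** Physical-layer security, energy harvesting, artificial noise, robust beamforming, rank reduction

## 1. INTRODUCTION

In simultaneous wireless information and power transfer (SWIPT), the energy receivers (ERs) are well placed to overhear a message meant for an information receiver (IR). Artificial noise (AN) [2] suits this setting, since it masks the message and can also be harvested [3]. Jointly designing the information and AN covariances leads to a non-convex secrecy rate maximization (SRM) problem. Building on [4], Li, Ma and So [1] treated multi-antenna ERs with imperfect channel state information (CSI). Their main theorem states that a convex relaxation has a rank-one optimal information covariance. Beamforming is therefore optimal and can be computed by a line search over convex programs. The theorem requires a single-antenna IR whose channel is known exactly.

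In this work, the IR's channel is uncertain too. Power sent toward the ERs can then leak into the IR, and it may be better to put information on that power than to radiate it as noise. One parameter $\kappa$, defined in (6), governs this effect. For a single-antenna IR, we obtain the sharp worst-case rank $\max\{1,\lceil\kappa\rceil\}$, capped by the number of transmit antennas, and the sharp noise penalty $\varphi_r$ for using only $r$ streams. The relaxation stays tight for $\kappa\le1$ and loses at most $\log\varphi_1$ otherwise. Unless P = NP, no polynomial-time method improves this guarantee by a constant factor. We also establish the threshold $\kappa=1$ for a multi-antenna IR with moderate error radius. Theorem 1 of [1] is the single-antenna case with $\kappa=0$.

Several earlier results are close to ours. Without AN or energy constraints, beamforming is optimal even when all links have errors [5]. With AN, energy constraints and perfect IR CSI, rank-one solutions are constructed in [3, 6] by moving part of the information covariance into the AN. We use the same device. For robust downlink power minimization, sufficient conditions for rank one under small errors appear in [7, 8]. For AN-aided SRM with an uncertain legitimate channel, [9] asserts rank-one optimality without restricting the error radius, and reports an earlier rank-two bound. Theorem 3 below shows that neither bound holds unconditionally for the worst-case problem (5). Multi-antenna IRs are studied, with perfect CSI, in [10].

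## 2. SYSTEM MODEL AND PROBLEM STATEMENT

The transmitter has $N_t$ antennas and sends $x(t)=s(t)+z(t)$. The confidential signal $s(t)\sim\mathcal{CN}(0,W)$ and the AN $z(t)\sim\mathcal{CN}(0,\Sigma)$ are independent. We describe a design by $W$ and the total covariance $X=W+\Sigma$. The IR, which has $N_r$ antennas, and the ERs observe

$$y_{\rm I}(t)=H^Hx(t)+n(t),\qquad y_{{\rm E},k}(t)=G_k^Hx(t)+v_k(t),\quad k=1,\dots,K.\tag{1}$$

The noises are white Gaussian, with powers $\sigma^2>0$ and $\sigma_{e,k}^2>0$ per antenna. The transmitter knows only that

$$H\in\mathcal B_0=\{H:\|H-\bar H\|_F\le\epsilon\},\qquad G_k\in\mathcal B_k=\{G:\|G-\bar G_k\|_F\le\epsilon_k\}.\tag{2}$$

We write $h,\bar h$ for $H,\bar H$ when $N_r=1$. Logarithms are natural, and $e_i$ denotes the $i$th unit vector.

The mutual information between $s(t)$ and the output of a channel $H$ with noise covariance $N\succ0$ is

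$$f(W,X;H,N)=\log\det(N+H^HXH)-\log\det\big(N+H^H(X-W)H\big).\tag{3}$$

The worst-case rates of the IR and the ERs are

$$C_{\rm IR}(W,X;\sigma^2)=\min_{H\in\mathcal B_0}f(W,X;H,\sigma^2I),\qquad C_e(W,X)=\max_k\max_{G\in\mathcal B_k}f(W,X;G,\sigma_{e,k}^2I).\tag{4}$$

The SRM problem is

$$R^\star(\sigma^2)=\max_{W,X}\ C_{\rm IR}(W,X;\sigma^2)-C_e(W,X)\tag{5a}$$

$$\text{s.t.}\quad\min_{G\in\mathcal B_k}\zeta_k{\rm Tr}(G^HXG)\ge\eta_k\quad\forall k,\tag{5b}$$

$${\rm Tr}(X)\le P,\qquad 0\preceq W\preceq X,\tag{5c}$$

$$\max_{\Phi\in\Xi_l}{\rm Tr}(\Phi X)\le\rho_l\quad\forall l.\tag{5d}$$

Here $\zeta_k\in(0,1)$ is a harvesting efficiency and $\eta_k>0$ is an energy demand. The optional constraints (5d) are those of [1], where $\Xi_l$ consists of the positive semidefinite (PSD) matrices in a Frobenius ball with PSD center. For $N_r=1$ and $\epsilon=0$, this is problem (6) of [1]. We write $R_r(\sigma^2)$ for the optimal value under the extra constraint ${\rm rank}(W)\le r$.

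Let $\mu=\|\bar H\|_2$ be the spectral norm of $\bar H$, and define

$$\kappa=\frac{P\epsilon(\mu-\epsilon)}{\sigma^2}.\tag{6}$$

**Standing assumptions.** Problem (5) is feasible and $0\le\epsilon<\mu$. When $N_r>1$, we further assume $\epsilon\le\mu/2$.

For $N_r=1$, the excluded case $\epsilon\ge\mu$ is trivial because $0\in\mathcal B_0$. The values $R^\star$ and $R_r$ are attained, by compactness. Two elementary facts will be used repeatedly.

**(F1)** If $(W,X)$ is feasible and $0\preceq W'\preceq W$, then $(W',X)$ is feasible and $C_e(W',X)\le C_e(W,X)$.

**(F2)** If $N'\succ0$ and $T^HNT\preceq N'$, then $f(W,X;HT,N')\le f(W,X;H,N)$.

The first follows from (3). The second is the data processing inequality: multiply the output by $T^H$ and add independent noise.

## 3. A RANK REDUCTION APPROACH TO PROBLEM (5)

We first adapt the relaxation of [1] to an uncertain IR channel. We then give the rank reduction results that control its tightness, and show that they cannot be improved.

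### 3.1. A Two-Level Formulation and Its Relaxation

Let $N_r=1$ in this subsection. The IR's worst-case signal-to-interference-plus-noise ratio (SINR) is

$$\gamma(W,X)=\min_{h\in\mathcal B_0}\frac{h^HWh}{\sigma^2+h^H(X-W)h}.$$

Put $\Lambda=\log(1+P\mu^2/\sigma^2)$. Since $R^\star\ge0$, an optimal design has $C_e\le C_{\rm IR}\le\Lambda$. Hence

$$R^\star(\sigma^2)=\max_{\exp(-\Lambda)\le\tau\le1}\ \log(1+\Gamma(\tau))+\log\tau,\tag{7}$$

$$\Gamma(\tau)=\max\{\gamma(W,X):\text{(5b)–(5d)},\ C_e(W,X)\le\log(1/\tau)\}.\tag{8}$$

By [4, Prop. 1], the constraint $C_e(W,X)\le\log(1/\tau)$ implies

$$G^HWG\preceq(1-\tau)(\sigma_{e,k}^2I+G^HXG)\qquad\forall G\in\mathcal B_k,\ \forall k,\tag{9}$$

and the two are equivalent when ${\rm rank}(W)\le1$. This gives the relaxation

$$\hat\Gamma(\tau)=\max\{\gamma(W,X):\text{(5b)–(5d)},\ (9)\}.\tag{10}$$

Constraints (5b), (5d) and (9) have exact conic representations of polynomial size [1, (12), (13), (16)]. For $\epsilon>0$, the S-lemma [11] shows that $\gamma(W,X)\ge\gamma$ if and only if

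$$[I,\bar h]^H\big((1+\gamma)W-\gamma X\big)[I,\bar h]+{\rm Diag}(\lambda I,\,-\gamma\sigma^2-\lambda\epsilon^2)\succeq0$$

for some $\lambda\ge0$. For $\epsilon=0$, the condition is a single linear inequality. Thus (10) can be solved by bisection on $\gamma$.

### 3.2. Rank Reduction and Tightness

The cost of reducing the rank is described by the function

$$\psi(q,d)=\max_{0\le\rho\le d}\ \frac{(\mu-d)^2}{(\mu-\rho)^2}\left(1+\frac{q(d^2-\rho^2)}{\sigma^2}\right),\qquad q>0,\quad 0\le d<\mu.\tag{11}$$

**Lemma 1.** *Let $\nu=qd(\mu-d)/\sigma^2$. Then*

$$\psi(q,d)=\begin{cases}1,&\nu\le1,\\[2pt] 1+\dfrac{(\nu-1)^2}{q(\mu^2-d^2)/\sigma^2-1}\ >1,&\nu>1.\end{cases}\tag{12}$$

*Moreover, $\psi$ is continuous, is nondecreasing in $d$ on $[0,\mu/2]$, and satisfies $\psi(q,d)\le1+qd^2/\sigma^2$.*

For integers $r\ge1$, define the *rank-$r$ penalty*

$$\varphi_r=\psi(P/r,\epsilon).\tag{13}$$

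It is given by (12) with $\nu=\kappa/r$, so $\varphi_r=1$ exactly when $\kappa\le r$.

The next two properties are the core of the paper. They hold whenever $0\preceq W\preceq X$ and ${\rm Tr}(X)\le P$. They are proved, together with Lemma 1, in the Appendix.

**Property 1.** *Let $N_r=1$ and $r\ge1$. There is a matrix $W'$ with $0\preceq W'\preceq W$ and ${\rm rank}(W')\le r$ such that*

$$C_{\rm IR}(W',X;\sigma^2)\ge C_{\rm IR}(W,X;\varphi_r\sigma^2).$$

**Property 2.** *Let $N_r>1$ and $\epsilon\le\mu/2$. There is a matrix $W'$ with $0\preceq W'\preceq W$ and ${\rm rank}(W')\le N_r$ such that*

$$C_{\rm IR}(W',X;\sigma^2)\ge C_{\rm IR}(W,X;\varphi_1\sigma^2).$$

**Theorem 1.** *(a) If $N_r=1$, then for every $r\ge1$,*

$$R_r(\sigma^2)\ge R^\star(\varphi_r\sigma^2)\ge R^\star(\sigma^2)-\log\varphi_r.$$

*In particular, (5) has an optimal solution with ${\rm rank}(W^\star)\le\max\{1,\lceil\kappa\rceil\}$.*

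*(b) If $N_r>1$ and $\epsilon\le\mu/2$, then*

$$R_{N_r}(\sigma^2)\ge R^\star(\varphi_1\sigma^2)\ge R^\star(\sigma^2)-N_r\log\varphi_1.$$

*In particular, if also $\kappa\le1$, then (5) has an optimal solution with ${\rm rank}(W^\star)\le N_r$.*

*Proof.* For the first inequality in each part, apply the corresponding property to a design that is optimal at the increased noise power, and use (F1). For the second, multiply $\sigma^2$ by $\varphi\ge1$ in (3). The first determinant does not decrease, and the second grows by a factor of at most $\varphi^{N_r}$. ∎

**Theorem 2.** *Let $N_r=1$. For every $\tau\in(0,1]$,*

$$\hat\Gamma(\tau)/\varphi_1\le\Gamma(\tau)\le\hat\Gamma(\tau).$$

*If $\kappa\le1$, the relaxation (10) is tight and has an optimal solution with ${\rm rank}(W)\le1$.*

*For any $\kappa$ and any $\delta>0$, a feasible design of rank at most one with secrecy rate at least $R^\star(\sigma^2)-\log\varphi_1-\delta$ can be found from $O\big((1+\Lambda/\delta)\log(2+\Lambda/\delta)\big)$ conic feasibility problems and one rank reduction.*

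*Proof.* Let $(W,X)$ be feasible for (10), and take $W'$ from Property 1 with $r=1$. Multiplying the noise power by $\varphi_1$ divides each SINR by at most $\varphi_1$, so $\gamma(W',X)\ge\gamma(W,X)/\varphi_1$. Constraint (9) still holds because $W'\preceq W$. As ${\rm rank}(W')\le1$, the pair $(W',X)$ is feasible for (8). This proves the first two claims.

For the last claim, let $\log\tau$ run through $0,-\delta/2,-\delta,\dots$ until it reaches or passes $-\Lambda$. At each point, bisect on $\log(1+\gamma)\in[0,\Lambda]$ to accuracy $\delta/2$. Keep the solution with the largest $\log(1+\gamma)+\log\tau$. The function $\hat\Gamma$ is nonincreasing, so rounding an optimal $\tau$ in (7) down to the grid shows that the retained value is at least $R^\star-\delta$. Rank reduction costs at most $\log\varphi_1$ more. ∎

As in [1], we regard the convex subproblems as solved exactly. The rank reduction itself needs only the worst-case SINR, a scalar S-lemma multiplier and eigendecompositions. Setting $\epsilon=0$ recovers [1, Theorem 1], without the constraint qualification assumed in its proof.

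*Remark* 1. The rank bounds extend to several IRs with independent messages. Let $X=\sum_jW_j+\Sigma$, and define the secrecy rate of IR $j$ as $C_{{\rm IR},j}(W_j,X;\sigma_j^2)-C_e(W_j,X)$, so that the other messages act as noise. Since Properties 1 and 2 leave $X$ unchanged, they can be applied to all the $W_j$ at once. Without lowering any rate, each single-antenna IR can be served with rank at most $\max\{1,\lceil\kappa_j\rceil\}$. Each multi-antenna IR with $\kappa_j\le1$ and $\epsilon_j\le\mu_j/2$ can be served with rank at most $N_{r,j}$.

### 3.3. Optimality of the Bounds

The bounds above do not depend on the ERs. The next theorem shows that $\varphi_r$ in Theorem 1(a), and the threshold in Theorem 1(b), are the best possible with this feature.

**Theorem 3.** *Fix $\bar H,\epsilon,P$ and $\sigma^2$. In each case below, the stated inequality holds for some feasible instance of (5) that has perfectly known single-antenna ERs and no constraints (5d).*

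*(a) If $N_r=1$, $1\le r<N_t$ and $1\le\varphi<\varphi_r$, then $R_r(\sigma^2)<R^\star(\varphi\sigma^2)$.*

*(b) If $1<N_r<N_t$, $\bar H$ has full column rank and $\kappa>1$, then $R_{N_r}(\sigma^2)<R^\star(\sigma^2)$.*

For $\kappa>1$ and $N_t\ge2$, take $\varphi=1$ and $r=\min\{N_t,\lceil\kappa\rceil\}-1$ in (a). Every optimal $W$ of the resulting instance has rank at least $\min\{N_t,\lceil\kappa\rceil\}$. Thus, for $N_r=1$ and $N_t\ge2$, **beamforming is optimal for all ER configurations if and only if $\kappa\le1$.**

An algorithm allowed to use higher ranks might still lose much less than $\log\varphi_1$. The following result rules this out to leading order.

**Theorem 4.** *Fix $\theta\in(0,1)$ and $c\ge0$. Unless P = NP, no polynomial-time algorithm returns, for every feasible instance of (5) with $N_r=1$, a feasible design of any rank with secrecy rate at least*

$$R^\star(\sigma^2)-(1-\theta)\log\varphi_1-c.$$

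*This holds even when the ER channels are perfectly known and (5d) is absent.*

Both theorems are proved in the Appendix.

## 4. EXAMPLES AND CONCLUSIONS

The first example shows beamforming failing with two transmit antennas. Take $\bar h=e_1$, $\epsilon=1/2$, $P=24$ and unit noise powers. Use six single-antenna ERs with known channels $g/16$, where $g$ is $e_1$, $e_2$ or $e_1+\omega e_2$ with $\omega^4=1$. Each demands the energy it receives under $X=12I$, which forces $X=12I$ (see Section 5.4). The design $W=X$ has secrecy rate $\log4-\log(35/32)$, about 1.87 bits. Since $\psi(12,1/2)=3/2$, inequality (17) below limits every rank-one design to SINR 2, and hence to less than 1.59 bits.

The second example evaluates the guarantees at $P\mu^2/\sigma^2=500$, the mean value in the setting of [1, Fig. 1]. Losses are in bits and are rounded up.

| $\epsilon/\mu$ | $\kappa$ | Loss bound, rank one | Loss bound, rank two |
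|---|---|---|---|
| 0.002 | 0.998 | 0 | 0 |
| 0.01 | 4.95 | 0.045 | 0.013 |
| 0.05 | 23.75 | 1.03 | 0.57 |

In summary, for a single-antenna IR with a spherical channel error, we have found the worst-case optimal rank, the sharp noise penalty for each lower rank, and the best polynomial-time rate guarantee to leading order in $\log\varphi_1$. These results concern the Gaussian AN rate (5), not the secrecy capacity. The extremal instances have stringent energy demands, and typical instances may behave better. For multi-antenna IRs, we have proved the threshold but give no global algorithm, and the optimal rank above the threshold remains open.

## 5. APPENDIX

### 5.1. Proof of Lemma 1

Put $p=q/\sigma^2$ and $A=p(\mu^2-d^2)-1=p\mu(\mu-d)+\nu-1$. With $y=1/(\mu-\rho)$, the objective in (11) becomes

$$(\mu-d)^2(-Ay^2+2p\mu y-p),\qquad 1/\mu\le y\le1/(\mu-d).$$

If $\nu\le1$, then $Ay\le p\mu$ on this interval. The objective is then nondecreasing, and its maximum is $1$, at $\rho=d$.

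If $\nu>1$, then $p\mu(\mu-d)<A<p\mu^2$, so the vertex $y=p\mu/A$ lies in the interval. The value there is

$$\frac{p(\mu-d)^2(1+pd^2)}{A}=1+\frac{(\nu-1)^2}{A}.$$

Continuity follows from (12). On $[0,\mu/2]$, $\nu$ increases with $d$ and $A$ decreases, which gives monotonicity. The upper bound is immediate from (11). ∎

### 5.2. Proof of Property 1

We use an elementary fact about inertia.

**Lemma 2.** *Let $M$ be Hermitian with at most $r$ negative eigenvalues. If $A\succeq0$ and $M+A\succeq0$, then some $A'$ with $0\preceq A'\preceq A$ and ${\rm rank}(A')\le r$ satisfies $M+A'\succeq0$.*

*Proof.* The PSD matrices $A$ and $M+A$ can be diagonalized by one nonsingular congruence: reduce their sum to ${\rm Diag}(I,0)$, then diagonalize $A$ unitarily within the first block. In these coordinates $M$ is diagonal, with at most $r$ negative entries by Sylvester's law of inertia. Keep the entries of $A$ at those positions and set the others to zero. ∎

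Now let

$$a=\min_{h\in\mathcal B_0}\frac{h^HWh}{\varphi_r\sigma^2+h^HXh},$$

so that $C_{\rm IR}(W,X;\varphi_r\sigma^2)=-\log(1-a)$. If $a=0$, take $W'=0$. If $a>0$ and $\epsilon=0$, the known construction $W'=W\bar h\bar h^HW/(\bar h^HW\bar h)$ suffices (see, e.g., [12]). Assume from now on that $a>0$ and $\epsilon>0$.

Put $Q=W/a-X$ and $b(h)=\|h-\bar h\|^2-\epsilon^2$. Then $h^HQh\ge\varphi_r\sigma^2$ on $\mathcal B_0$. We claim that there is a multiplier $\lambda\ge P/r$ with

$$h^HQh-\sigma^2+\lambda b(h)\ge0\qquad\forall h\in\mathbb C^{N_t}.\tag{14}$$

Since $b(\bar h)<0$, the S-lemma gives $\lambda_0\ge0$ such that $h^HQh-\varphi_r\sigma^2+\lambda_0b(h)\ge0$ for all $h$. If $\lambda_0\ge P/r$, take $\lambda=\lambda_0$ and use $\varphi_r\ge1$.

Otherwise, take $\lambda=P/r>\lambda_0$. Then (14) is immediate outside $\mathcal B_0$. For $h\in\mathcal B_0$, put $\rho=\|h-\bar h\|$ and $t=(\mu-\epsilon)/(\mu-\rho)\in(0,1]$. We have

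$$\|th-\bar h\|\le t\rho+(1-t)\mu=\epsilon,$$

so $th\in\mathcal B_0$. By (11) and (13),

$$h^HQh\ge\varphi_r\sigma^2/t^2\ge\sigma^2+(P/r)(\epsilon^2-\rho^2)=\sigma^2-\lambda b(h).$$

This proves the claim.

Let $M$ be the matrix of the Hermitian form

$$(h,z)\mapsto\lambda\|h-z\bar h\|^2-(\lambda\epsilon^2+\sigma^2)|z|^2-h^HXh$$

on $\mathbb C^{N_t+1}$. By scaling for $z\ne0$ and continuity at $z=0$, (14) gives $M+{\rm Diag}(W/a,0)\succeq0$.

The leading block of $M$ is $\lambda I-X$. It has at most $r-1$ negative eigenvalues, because ${\rm Tr}(X)\le P\le r\lambda$. By interlacing, $M$ has at most $r$ negative eigenvalues.

Apply Lemma 2 with $A={\rm Diag}(W/a,0)$. The resulting matrix must have the form ${\rm Diag}(W'/a,0)$, with $0\preceq W'\preceq W$ and ${\rm rank}(W')\le r$. Taking $z=1$ and $h\in\mathcal B_0$ gives

$$h^HW'h/a\ge\sigma^2+h^HXh-\lambda b(h)\ge\sigma^2+h^HXh.$$

Hence $C_{\rm IR}(W',X;\sigma^2)\ge-\log(1-a)$. ∎

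### 5.3. Proof of Property 2

The idea is to convert any unused error budget into receiver noise, which makes the search for the worst channel convex. Define the compact convex set

$$\mathcal D=\{(\Delta,Z):Z\succeq\Delta^H\Delta,\ {\rm Tr}(Z)=\epsilon^2\}.$$

On $\mathcal D$, put

$$H=\bar H+\Delta,\qquad N=\sigma^2I+P(Z-\Delta^H\Delta),\qquad J_W(\Delta,Z)=f(W,X;H,N).$$

*Step 1: for every $0\preceq W\preceq X$,*

$$C_{\rm IR}(W,X;\varphi_1\sigma^2)\le\min_{\mathcal D}J_W\le C_{\rm IR}(W,X;\sigma^2).\tag{15}$$

Every $\Delta$ with $\|\Delta\|_F\le\epsilon$ occurs in $\mathcal D$, and $N\succeq\sigma^2I$. The right inequality therefore follows from (F2).

For the left inequality, fix $(\Delta,Z)\in\mathcal D$ and an orthonormal eigenbasis $\{u_i\}$ of $Z-\Delta^H\Delta$. Put $\rho_i=\|\Delta u_i\|$ and $d_i=(u_i^HZu_i)^{1/2}$. Then $\rho_i\le d_i\le\epsilon$ and $\sum_id_i^2=\epsilon^2$. Define

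$$t_i=\frac{\mu-d_i}{\mu-\rho_i}\in(0,1],\qquad T=\sum_it_iu_iu_i^H.$$

Since $\|(HT-\bar H)u_i\|\le t_i\rho_i+(1-t_i)\mu=d_i$, we have $HT\in\mathcal B_0$. By Lemma 1 and $\epsilon\le\mu/2$, the eigenvalues of $T^HNT$ satisfy

$$t_i^2\big(\sigma^2+P(d_i^2-\rho_i^2)\big)\le\psi(P,d_i)\sigma^2\le\varphi_1\sigma^2.$$

Now (F2) gives $J_W(\Delta,Z)\ge f(W,X;HT,\varphi_1\sigma^2I)\ge C_{\rm IR}(W,X;\varphi_1\sigma^2)$.

*Step 2: $J_W$ is convex on $\mathcal D$ for every $0\preceq W\preceq X$.*

We use the weighted mean-square-error representation of the rate [13, 10]. Let $V=W^{1/2}$ and $Y=N+H^HXH$. For $U\in\mathbb C^{N_r\times N_t}$, let

$$E(U)=I-U^HH^HV-VHU+U^HYU.$$

Completing the square gives $E(U)\succeq E_0:=I-VHY^{-1}H^HV\succ0$, with equality at $U=Y^{-1}H^HV$. Also, $-\log\det E_0=J_W$. Consequently,

$$J_W=\max_{U,\ S\succ0}\ \big\{\log\det S+N_t-{\rm Tr}(SE(U))\big\}.\tag{16}$$

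The matrix $Y$ equals an affine function of $(\Delta,Z)$ minus $\Delta^H(PI-X)\Delta$. For fixed $U$ and $S$, the expression in braces is therefore an affine function plus

$${\rm Tr}\big(USU^H\Delta^H(PI-X)\Delta\big).$$

This term is convex because $X\preceq PI$. Hence $J_W$ is a maximum of convex functions.

*Step 3: projection.*

Let $(\Delta_0,Z_0)$ minimize $J_W$ on $\mathcal D$, and put $H_0=\bar H+\Delta_0$. Let $\Pi$ be the orthogonal projector onto the range of $W^{1/2}H_0$, and set $W'=W^{1/2}\Pi W^{1/2}$. Then $0\preceq W'\preceq W$, ${\rm rank}(W')\le N_r$ and $(W-W')H_0=0$. It follows that

$$H^H(W-W')H=(H-H_0)^H(W-W')(H-H_0).$$

By (3), the smooth functions $J_{W'}$ and $J_W$ have the same value and the same derivative at $(\Delta_0,Z_0)$. This point thus satisfies the first-order optimality condition for $J_{W'}$ on $\mathcal D$. By Step 2, it is a global minimizer of $J_{W'}$. Applying (15) to both matrices gives

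$$C_{\rm IR}(W',X;\sigma^2)\ge\min_{\mathcal D}J_{W'}=\min_{\mathcal D}J_W\ge C_{\rm IR}(W,X;\varphi_1\sigma^2).\qquad∎$$

### 5.4. Proof of Theorem 3

*Forcing the total covariance.* Let $X_0={\rm Diag}(x_1,\dots,x_n,0,\dots,0)$, with all $x_i>0$ and trace $P$. Take single-antenna ERs with unit noise power and known channels $\xi g$, where $\xi>0$ and

$$g\in\{e_i:i\le n\}\cup\{e_i+\omega e_j:i<j\le n,\ \omega^4=1\}.$$

Choose the demands so that (5b) reads $g^HXg\ge g^HX_0g$. The vectors $e_i$ and the power budget force $X$ to have the same diagonal as $X_0$. The remaining vectors give ${\rm Re}(\omega X_{ij})\ge0$ for all four $\omega$, so $X_{ij}=0$. Thus $X_0$ is the only feasible total covariance.

Moreover, $0\le C_e\le\log(1+2\xi^2P)$, which tends to zero with $\xi$. It therefore suffices to prove each strict inequality for the IR's rate alone, at a total covariance of this form.

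*Part (a).* Rotate the coordinates so that $\bar h=\mu e_1$. By continuity, choose $q<P/r$ with $\psi(q,\epsilon)>\varphi$. Put

$$x=P-rq,\qquad X_0={\rm Diag}(x,qI_r,0),\qquad\gamma_0=x(\mu-\epsilon)^2/\sigma^2.$$

The design $W=X_0$ has $C_{\rm IR}(X_0,X_0;\varphi\sigma^2)=\log(1+\gamma_0/\varphi)$. It remains to prove

$$\gamma(W,X_0)\le\gamma_0/\psi(q,\epsilon)\qquad\text{whenever }0\preceq W\preceq X_0,\ {\rm rank}(W)\le r.\tag{17}$$

Work in the first $r+1$ coordinates. The matrix $X_0^{-1/2}WX_0^{-1/2}$ is singular and lies between $0$ and $I$. It is therefore at most $I-vv^H$ for some unit vector $v$. After a phase rotation, $v=\cos\vartheta\,e_1+\sin\vartheta\,u$, where $\vartheta\in[0,\pi/2]$ and $u\perp e_1$ is a unit vector.

Let $\rho$ attain the maximum defining $\psi(q,\epsilon)$, and put $t_0=\sqrt{\epsilon^2-\rho^2}$. For $0\le t\le t_0$, the channel $h=(\mu-\rho)e_1+tu$ belongs to $\mathcal B_0$. With $\alpha=\sqrt x(\mu-\rho)$ and $\beta=\sqrt q\,t$,

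$$h^HX_0h=\alpha^2+\beta^2,\qquad h^HWh\le(\alpha\sin\vartheta-\beta\cos\vartheta)^2.$$

If $\alpha\sin\vartheta-\beta\cos\vartheta$ vanishes for some such $t$, then $\gamma(W,X_0)=0$. Otherwise it stays in $(0,\alpha]$. At $t=t_0$ we then have $h^HWh\le\alpha^2$ and $h^H(X_0-W)h\ge\beta^2$, so

$$\gamma(W,X_0)\le\frac{x(\mu-\rho)^2}{\sigma^2+q(\epsilon^2-\rho^2)}=\frac{\gamma_0}{\psi(q,\epsilon)}.$$

*Part (b).* By unitary changes of coordinates, take $\bar H$ to be rectangular diagonal, with positive diagonal and $\bar H_{11}=\mu$. Fix $q\in(P/\kappa,P)$, so that $\psi(q,\epsilon)>1$. Put $x=P-q$, and define $\gamma_0$, $\rho$ and $t_0$ as above. For small $\delta\ge0$, let

$$X_\delta={\rm Diag}\big(x-(N_r-1)\delta,\ \delta I_{N_r-1},\ q,\ 0\big).$$

Let $H_\delta$ minimize $f(X_\delta,X_\delta;H,\sigma^2I)$ on $\mathcal B_0$. We may assume that its rows after the first $N_r$ vanish, since zeroing them preserves feasibility and cannot increase the objective.

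At $\delta=0$, the objective is at least $\log(1+x\|e_1^HH\|^2/\sigma^2)\ge\log(1+\gamma_0)$. Equality requires spending the whole error budget on reducing $H_{11}$ to $\mu-\epsilon$. So $H_0$ is the unique minimizer, and it has rank $N_r$. By compactness, $H_\delta\to H_0$. For small $\delta$, the columns of $H_\delta$ therefore span the first $N_r$ coordinates.

Fix a small $\delta>0$. Suppose that $0\preceq W\preceq X_\delta$ has rank at most $N_r$ and

$$C_{\rm IR}(W,X_\delta;\sigma^2)\ge C_{\rm IR}(X_\delta,X_\delta;\sigma^2).\tag{18}$$

Evaluating (3) at $H_\delta$ forces $(X_\delta-W)H_\delta=0$. Thus $X_\delta-W$ is supported on coordinate $N_r+1$, and the rank condition gives $X_\delta-W=q\,e_{N_r+1}e_{N_r+1}^H$.

Now replace the first column of $\bar H$ by $(\mu-\rho)e_1+t_0e_{N_r+1}$. The resulting channel lies in $\mathcal B_0$, and the rate of this $W$ on it tends to $\log(1+\gamma_0/\psi(q,\epsilon))$ as $\delta\to0$. The right side of (18) tends to the larger value $\log(1+\gamma_0)$. So, for small $\delta$, no such $W$ exists. The maximum over rank-constrained $W$ is attained, so the gap is strict. Forcing $X=X_\delta$ completes the proof. ∎

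### 5.5. Proof of Theorem 4

We reduce from Set Splitting with sets of size two or three, which is NP-complete [14, problem SP4]. Given such subsets of $\{1,\dots,n\}$, with $n\ge2$, the problem asks for $w\in\{\pm1\}^n$ that is nonconstant on every subset. Write each subset as a triple $(i,j,l)$ with $l\notin\{i,j\}$, allowing $i=j$.

*Construction.* Fix an integer $m\ge2$ such that

$$\big(\theta(2m+1)-2\big)\log2>\log128+c.\tag{19}$$

Set $N_t=n$, $\bar h=e_1$, $\epsilon=n^{-m}$, $p=\epsilon^{-4}$ and $P=np$. All noise powers are one, and $\zeta_k=1/2$. One ER has channel $\epsilon I$ and a demand equivalent to ${\rm Tr}(X)\ge P$. The others have one antenna, channels $(\epsilon/3)g$, and demands equivalent to

- $g^HXg\ge p$ for $g=e_i$;
- $g^HXg\ge2p$ for $g=e_i\pm\sqrt{-1}\,e_j$, $i<j$;
- $g^HXg\ge4p$ for $g=e_i+e_j-2e_l$, one for each triple.

The instance has polynomial size, and $X=pI$ is feasible. Every feasible $X$ is real with all diagonal entries equal to $p$. Since $\|g\|<3$ in each case, (F2) shows that $C_e(W,X)=f(W,X;\epsilon I,I)$. Lemma 1 gives

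$$\varphi_1\le1+P\epsilon^2\le2n^{2m+1}.\tag{20}$$

*A splitting gives a large rate.* If $w$ is a splitting, then $W=X=p\,ww^T$ is feasible. Every $h\in\mathcal B_0$ has $|h^Hw|\ge1-\epsilon\sqrt n\ge1/2$. Hence

$$R^\star\ge\log(p/4)-\log(1+n\epsilon^{-2})\ge(2m-1)\log n-\log8.\tag{21}$$

*A large rate gives a splitting.* Let $(W,X)$ be feasible, and put $w_i={\rm sign}(X_{1i})$, with ${\rm sign}(0)=1$. We show that if $w$ is not a splitting, then the secrecy rate is below $\log8$.

Write $X/p$ as the Gram matrix of real unit vectors $y_1,\dots,y_n$, and put $z_i=y_i-w_iy_1$. Then $\|z_i\|^2=2-2|X_{1i}|/p$. If $w$ is constant on a triple $(i,j,l)$, then

$$2\le\|y_i+y_j-2y_l\|=\|z_i+z_j-2z_l\|.$$

So some index, again called $i$, has $\|z_i\|\ge1/2$. This index satisfies $i\ne1$ and $|X_{1i}|\le7p/8$. The principal submatrix of $X$ on $\{1,i\}$ therefore has determinant at least $15p^2/64$.

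Let $\Sigma=X-W$ and $D=1+\Sigma_{11}+\epsilon^2\Sigma_{ii}$. Restrict the multi-antenna ER to antennas $1$ and $i$. By (F2) and Hadamard's inequality,

$$C_e(W,X)\ge\log\frac{15\epsilon^4p^2/64}{(1+\epsilon^2\Sigma_{11})(1+\epsilon^2\Sigma_{ii})}\ge\log\frac{15p}{64(1+\epsilon^2)D}.$$

The last step uses $\epsilon^4\Sigma_{ii}\le\epsilon^4p=1$.

One of the channels $h=e_1\pm\epsilon e_i$ satisfies $1+h^H\Sigma h\ge D$, and both satisfy $h^HXh\le p(1+\epsilon)^2$. Thus

$$C_{\rm IR}(W,X;1)\le\log\frac{1+p(1+\epsilon)^2}{D}.$$

Subtracting, and using $\epsilon\le1/4$, gives

$$C_{\rm IR}-C_e\le\log\Big[\tfrac{64}{15}(1+\epsilon^2)\big(\epsilon^4+(1+\epsilon)^2\big)\Big]<\log8.$$

*Conclusion.* Suppose that the algorithm in the theorem exists and that the instance has a splitting. By (19)–(21), the algorithm returns a design of rate at least

$$\big(\theta(2m+1)-2\big)\log n-\log16-c>\log8.$$

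The signs of the first row of its $X$ then form a splitting. Checking those signs decides Set Splitting in polynomial time, so P = NP. ∎

## 6. REFERENCES

[1] Q. Li, W.-K. Ma, and A. M.-C. So, "Robust artificial noise-aided transmit optimization for achieving secrecy and energy harvesting," in *Proc. IEEE ICASSP*, 2014.

[2] R. Negi and S. Goel, "Secret communication using artificial noise," in *Proc. IEEE VTC*, 2005.

[3] L. Liu, R. Zhang, and K.-C. Chua, "Secrecy wireless information and power transfer with MISO beamforming," *IEEE Trans. Signal Process.*, vol. 62, 2014, arXiv:1307.6110.

[4] Q. Li and W.-K. Ma, "Spatially selective artificial-noise aided transmit optimization for MISO multi-Eves secrecy rate maximization," *IEEE Trans. Signal Process.*, vol. 61, no. 10, pp. 2704–2717, 2013.

[5] Q. Li and W.-K. Ma, "Optimal and robust transmit designs for MISO channel secrecy by semidefinite programming," *IEEE Trans. Signal Process.*, vol. 59, 2011, arXiv:1012.3875.

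[6] D. W. K. Ng, E. S. Lo, and R. Schober, "Robust beamforming for secure communication in systems with wireless information and power transfer," *IEEE Trans. Wireless Commun.*, vol. 13, no. 8, pp. 4599–4615, 2014.

[7] E. Song, Q. Shi, M. Sanjabi, R. Sun, and Z.-Q. Luo, "Robust SINR-constrained MISO downlink beamforming: When is semidefinite programming relaxation tight?" *EURASIP J. Wireless Commun. Netw.*, 2012.

[8] W.-K. Ma, J. Pan, A. M.-C. So, and T.-H. Chang, "Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: A verifiable sufficient condition via a new duality result," *IEEE Trans. Signal Process.*, vol. 65, 2017, arXiv:1602.01569.

[9] Z. Chu, M. Johnston, and S. Le Goff, "Simultaneous wireless information power transfer for MISO secrecy channel," arXiv:1503.06437, 2015.

[10] Q. Shi, W. Xu, J. Wu, E. Song, and Y. Wang, "Secure beamforming for MIMO broadcasting with wireless information and power transfer," *IEEE Trans. Wireless Commun.*, vol. 14, 2015, arXiv:1403.3196.

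[11] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004, App. B.2.

[12] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communications and MIMO radar," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[13] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
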